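# The Profiles of Concave Integer Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a separable concave integer quadratic program with $k$ nonlinear variables, whose constraint matrix has subdeterminants at most $\Delta$ in absolute value. Its *profile* is the best objective value as a function of the nonlinear variables. We ask which functions are profiles of instances of polynomial size. For $\Delta=1$ and $k\le2$ we show that these are exactly the functions computed by Boolean circuits of polynomial size. For $k=3$ this fails with $\Delta=1$ and holds with $\Delta=2$. For every $k$, all such functions are profiles of network flow problems after a change of scale. It follows that the totally unimodular problem is NP-hard with one nonlinear variable, and that minimum concave cost flow is NP-hard with one nonlinear arc, which answers questions of Del Pia. It also follows that the factor $(1/\epsilon)^{k/2}$ in the running time of his approximation algorithm has the optimal exponent even on networks, unless the Strong Exponential Time Hypothesis fails.

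*Key words:* integer quadratic programming, concave function, value function, subdeterminants, total unimodularity, network flows, Boolean circuits

## 1 Introduction

This paper concerns the expressive power of the problem

$$
\begin{aligned}
\min\quad & f(x):=\sum_{i=1}^k-q_ix_i^2+h^\top x\\
\text{s.t.}\quad & Wx\le w,\quad x\in\mathbb Z^n.
\end{aligned}
\tag{IQP}
$$

The data is integral and encoded in binary, each $q_i$ is positive, and the polyhedron is assumed to be bounded. We allow a constant term in $f$, since it can be carried by a variable fixed to one. We write $\Delta$ for the maximum absolute value of a subdeterminant of $W$, so $\Delta=1$ is the totally unimodular (TU) case.

Del Pia [7] showed that (IQP) is easy to approximate when $k$ is fixed and $\Delta\le2$. Call a feasible $x$ an *$\epsilon$-approximate solution* if $f(x)-f_{\min}\le\epsilon(f_{\max}-f_{\min})$, where $f_{\min}$ and $f_{\max}$ are the extreme values of $f$ on the feasible region. In the TU case his algorithm finds such a solution by solving $\big(3+\lceil\sqrt{k(1+1/\epsilon)}\,\rceil\big)^k$ linear programs.

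This algorithm searches the space of the nonlinear variables. The function that it minimizes there is

$$
\psi(z):=\min\{f(x): x\text{ feasible},\ x_i=z_i\text{ for }i=1,\dots,k\},\qquad z\in\mathbb Z^k,
$$

which we call the *profile* of the instance. Our question is the following.

> Which functions are profiles of small instances with small subdeterminants?

One might expect profiles to be very special. In the TU case $\psi(z)+\sum_iq_iz_i^2$ is the value function of a TU linear program, and a description of polynomial size has to produce exponentially many values of $\psi$. One restriction is clear: for $\Delta\le2$, each value $\psi(z)$ can be computed in polynomial time [1]. We show that for $k\le2$ there is no other restriction.

Let $r\ge1$, $N:=2^r$, and $\mathcal B:=\{0,\dots,N-1\}^k$. A Boolean circuit *computes* $F:\mathcal B\to\mathbb Z_{\ge0}$ if it maps the $kr$ binary digits of $z$ to the binary digits of $F(z)$. Our circuits consist of NOR gates of fan-in two. We write $S$ for the total number of inputs, gates and outputs, and $D$ for the depth. If there are $b$ outputs we set $M:=2^b$, so that $F<M$. We can now state the main result.

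**Theorem 1.** *There is a polynomial-time algorithm that, given a circuit computing $F:\mathcal B\to\mathbb Z_{\ge0}$, constructs an instance of (IQP) with $k$ nonlinear variables and*

$$\Delta\le\max\{1,2^{k-2}\}$$

*whose profile equals $F$ on $\mathcal B$ and $+\infty$ elsewhere.*

The equality is exact at every integral point, with no scaling. The matrix is TU for $k\le2$, and this range of $k$ cannot be extended, even with instances of unlimited size.

**Theorem 2.** *Let $k\ge3$. No instance of (IQP) with a TU matrix has a profile that equals $(z_1+z_2+z_3)\bmod2$ on $\{0,1\}^3\times\{0\}^{k-3}$.*

A polynomial-time algorithm can be simulated by circuits of polynomial size. Together with [1], the two theorems therefore give the following characterization.

**Corollary 1.** *Let $k\le2$, and let $F_r:\{0,\dots,2^r-1\}^k\to\mathbb Z_{\ge0}$ for $r\ge1$. The functions $F_r$ are profiles of TU instances of size polynomial in $r$ if and only if they are computed by circuits of size polynomial in $r$. For $k=3$ this equivalence is false for TU instances and true for instances with $\Delta\le2$.*

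Del Pia [7, Section 2.3] asked whether (IQP) and its continuous relaxation can be solved exactly in polynomial time when $k$ is fixed and $\Delta\le2$. He noted that this was open even for $k=1$ and $\Delta=1$. Apply Theorem 1 with $k=1$ to the function that is $0$ on the satisfying assignments of a formula and $1$ elsewhere. The optimal value is then $0$ exactly when the formula is satisfiable. The continuous relaxation has the same optimal value, because the polytope is integral and $f$ is concave.

**Corollary 2.** *Problem (IQP) and its continuous relaxation are NP-hard even if $W$ is TU and $k=1$.*

### 1.1 The network flow case

By the *quadratic flow problem* we mean the minimization of $f$ over the flows in a digraph with integral supplies and capacities. The variables $x_1,\dots,x_k$ are the flows on the *nonlinear arcs*. This is a special case of the minimum concave cost network flow problem (MCCNFP). Arc costs in the MCCNFP are usually nonnegative, which can be arranged by adding a constant to each of them.

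Theorem 2 applies to networks as well. However, the obstruction disappears after a change of scale.

**Theorem 3.** *There is a polynomial-time algorithm that, given a circuit computing $F:\mathcal B\to\mathbb Z_{\ge0}$, constructs a positive integer $K$ and a quadratic flow problem with $k$ nonlinear arcs, each of capacity $2K(N-1)$, with the following properties.*

1. *For every $z\in\mathcal B$, the minimum cost of a flow with $(x_1,\dots,x_k)=2Kz$ is $KF(z)$, and it is attained by an integral flow.*
2. *Every feasible flow, integral or not, costs at least $KF(z)$, where $z$ is any point of $\mathcal B$ closest to $(x_1,\dots,x_k)/(2K)$.*
3. *We have $K\le M\,S^{O(D+\log S)}$ and $f_{\max}-f_{\min}\le N^2K^2S^{O(1)}$.*

Recall that the Strong Exponential Time Hypothesis (SETH) [14] states that there is no $\eta>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $\nu$ variables can be decided in time $O(2^{(1-\eta)\nu})$.

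**Corollary 3.** *Fix $k\ge1$. The quadratic flow problem with $k$ nonlinear arcs is NP-hard, both for integral and for continuous flows. Moreover, if SETH holds and $0<\delta<k/2$, then in neither version is there an algorithm that*

- *finds an $\epsilon$-approximate solution in time $(1/\epsilon)^{k/2-\delta}$ times a polynomial in the input size, or*
- *finds an optimal solution in time $U^{k-\delta}$ times a polynomial in the input size, where $U$ is the largest capacity of a nonlinear arc.*

Both exponents are tight. The first is attained by the algorithm in [7], and the second by trying all integral values of the nonlinear variables.

## 2 Related problems and constructions

We first review the closest earlier results. We then identify the known ideas on which our construction relies, and close with some questions.

### 2.1 Related problems

We are not aware of earlier work that asks which functions are profiles. The related results concern hardness and the number of pieces of a value function.

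#### 2.1.1 Quadratic problems with few concave directions

Pardalos and Vavasis [16] prove that quadratic programming over general polyhedra is NP-hard with one negative eigenvalue. Chen and Xia [6] obtain the same conclusion over the standard simplex. Their constraint matrix is TU, but their objective has a convex part of unbounded rank, which is used to enforce further constraints. In Corollary 2 the matrix is TU and the only nonlinear term is $-q_1x_1^2$.

Vavasis [21] gives an approximation algorithm for continuous concave problems of fixed rank. Del Pia [8] treats mixed-integer problems with a fixed number of integer variables and of negative eigenvalues. Horst and Van Thoai [13] give an exact algorithm for concave flow problems that is pseudo-polynomial for fixed $k$.

#### 2.1.2 Concave cost flows

The MCCNFP is NP-hard when the number of nonlinear arcs is part of the input; see Guisewite and Pardalos [12]. Tuy et al. [20] solve the uncapacitated problem in polynomial time when the numbers of sources and of nonlinear arcs are both fixed. The case in which only the number of nonlinear arcs is fixed is listed as open in [7].

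#### 2.1.3 Parametric flows

The minimum cost of a flow can have exponentially many linear pieces as a function of the flow value. This goes back to Zadeh [23]; see also Carstensen [5] and the survey [15].

The work closest to ours is that of Disser and Skutella [9]. They perturb a Zadeh-type network so that the successive shortest path algorithm runs through all candidate solutions of a Partition instance. Among other consequences, it is NP-hard to decide whether a given arc is used for some flow value. Our results prescribe the optimal value itself, at every point of an exponentially large grid and for an arbitrary circuit.

### 2.2 Proof techniques

We work with difference constraints and pass to flows by duality. The construction combines three known ideas.

The first is to express a square by repeatedly folding an interval in half. Folding is used by Ben-Tal and Nemirovski [4] for the disc, by Yarotsky [22] for the square function, and by Beach et al. [3] in quadratic optimization. The graph of our folding chain is essentially that of [9, 23]. As in [16], the concave term cancels the square and leaves a penalty that vanishes only at the intended points.

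The second is to evaluate a circuit by a linear program, with weights that decrease geometrically from the inputs to the outputs. Compare the P-completeness proofs in [10, 11].

The third is to store each bit together with its complement, with an idle state in which both are zero. This is the dual-rail precharge logic used to make the power consumption of a chip independent of its data [19].

The main difficulty is that the weights that force the gates to work are much larger than $F$, so their contribution to the objective has to cancel exactly. We give each gate one more variable, which makes its optimal cost independent of its inputs. A second difficulty is that the chains expose the digits of their arguments only when all of these are odd. The idle state lets the system contribute exactly zero at the other points. Four shifted copies then cover the four parity classes of $\mathbb Z^2$.

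### 2.3 Open questions

What is the least $\Delta$ for which every function of $k$ variables is a profile? Theorems 1 and 2 give the values $1,1,2$ for $k=1,2,3$. On $\{0,1\}^k$ the objective agrees with a linear function. By [1], a polynomial-time construction with $\Delta\le2$ for all $k$ would therefore imply P = NP. We do not know whether $\Delta$ must grow exponentially with $k$.

Our quadratic coefficients grow exponentially with the depth of the circuit. It would also be interesting to characterize the profiles of TU instances whose quadratic coefficients are polynomially bounded.

## 3 Evaluating a circuit with difference constraints

A *difference system* is a finite set of inequalities $p-p'\le\theta$, where $p,p'$ are variables and $\theta\in\mathbb Z$. Its matrix is TU [18]. An affine function with integral coefficients is *balanced* if the coefficients of its variables sum to zero.

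Let

$$\Omega:=\{2z-(N-1)\mathbf 1:z\in\mathcal B\},$$

which is the set of vectors in $[-N,N]^k$ whose entries are all odd integers. Define $\widehat F:\mathbb Z^k\to\mathbb Z_{\ge0}$ by $\widehat F(2z-(N-1)\mathbf 1):=F(z)$ for $z\in\mathcal B$, and by $\widehat F:=0$ outside $\Omega$.

Our system has $2k$ distinguished variables $s^1,t^1,\dots,s^k,t^k$, called *terminals*. We write

$$y_i:=s^i-t^i,\qquad m_i:=s^i+t^i.$$

At integral points $y_i$ and $m_i$ have the same parity. Integral values of the terminals are *aligned* if $\|y\|_\infty\le N$ and one of the following holds:

- **(A1)** the numbers $m_1,\dots,m_k$ are equal and odd;
- **(A2)** some $m_i$ is even, and $|m_j-m_i|\le1$ for all $j$.

The goal of this section is the next result, in which $\|\cdot\|$ is the Euclidean norm.

**Proposition 1.** *Given a circuit computing $F$, one can construct in polynomial time a difference system, a balanced function $L$, and an integer $q\ge M$ with the following properties.*

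*(a) Every integral solution satisfies $\|y\|_\infty\le N$ and $L-q\|y\|^2\ge-\widehat F(y)$.*

*(b) Any aligned values of the terminals extend to an integral solution with $L-q\|y\|^2=-\widehat F(y)$.*

*(c) In every solution, any two variables differ by at most $2N$. There are $S^{O(1)}$ inequalities, with right-hand sides in $[-N,N]$. We have $q\le M\,S^{O(D+\log S)}$, and the absolute values of the coefficients of the variables in $L$ sum to at most $NqS^{O(1)}$.*

### 3.1 Description of the construction

Below, a lower bound by a maximum or an upper bound by a minimum stands for two difference constraints.

**Step 1. Folding chains.** Set

$$
(\alpha_j,\beta_j):=\begin{cases}(2^{r-j-1},\,2^{r-j-1})&1\le j\le r-1,\\ (1,0)&j=r,\\ (0,1)&j=r+1,\end{cases}
$$

and $\gamma_j:=\alpha_j+\beta_j$. Thus $\gamma_j=2^{r-j}$ for $j\le r$, and $\gamma_{r+1}=1$. A *chain* has variables $s_j,t_j$ for $j=0,\dots,r+1$, the constraint $s_{r+1}\le t_{r+1}$, and the constraints

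$$
s_j\ge\max\{s_{j-1},t_{j-1}\}-\alpha_j,\qquad t_j\le\min\{s_{j-1},t_{j-1}\}+\beta_j\qquad(1\le j\le r+1).\tag{1}
$$

We put $d_j:=s_j-t_j$ and

$$L_0:=\sum_{j=1}^{r+1}(2\gamma_jd_j+\gamma_j^2)-d_{r+1}.$$

Take $k$ chains, distinguished by a superscript $i$, and let the terminals be $s^i:=s_0^i$ and $t^i:=t_0^i$.

**Step 2. Reading the signs.** Introduce variables $g,c$ with

$$s^i_{r+1}\le g\le c\le t^i_{r+1}\qquad(1\le i\le k).\tag{2}$$

For $1\le i\le k$ and $0\le j\le r-1$, introduce variables $u^i_j,\bar u^i_j$ with

$$u^i_j\ge\max\{s^i_j,g\},\qquad\bar u^i_j\ge\max\{t^i_j,g\}.\tag{3}$$

Define

$$
A^i_j:=u^i_j+\bar u^i_j-g-s^i_{j+1}-\alpha_{j+1},\qquad
P:=2\sum_{i=1}^k(L_0^i-y_i^2)+\sum_{i,j}A^i_j.
$$

**Step 3. Gates.** We first extend the given circuit to a circuit $\Gamma$ whose inputs are indexed by the pairs $(i,j)$ of Step 2. For $1\le j\le r$, the circuit $\Gamma$ sets the $j$th most significant digit of $z_i$ to $1$ exactly when an even number of the inputs $(i,0),\dots,(i,j-1)$ are $0$. It then computes $F(z)$.

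The *nodes* of $\Gamma$ are its inputs and gates. Let $S'$ be their number. Let $\ell(v)$ be the length of a longest path from an input to the node $v$, and let $D':=\max_v\ell(v)$.

Introduce variables $a_v,\bar a_v$ for every node, and a variable $b_v$ for every gate. Require all of them to lie between $g$ and $c$. For an input $v=(i,j)$, add the constraints

$$a_v\le u^i_j,\qquad\bar a_v\le\bar u^i_j,$$

and define $E_v:=c+g-a_v-\bar a_v$. For a gate $v=\operatorname{NOR}(v',v'')$, add the constraints

$$
a_v\le\min\{\bar a_{v'},\bar a_{v''}\},\qquad
\bar a_v\ge\max\{a_{v'},a_{v''}\},\qquad
b_v\ge\max\{a_{v'},\bar a_{v''}\},\tag{4}
$$

and define $E_v:=\bar a_v-a_v+2(b_v-a_{v'})-(c-g)$.

**Step 4. Weights.** Add the constraints $-N\le p-g\le N$ for every variable $p\ne g$. Let $o_l$ be the node of $\Gamma$ that gives the output digit of weight $2^l$. Set

$$
\omega:=2S'+1,\qquad
\Pi:=\omega^{D'+1}P+\sum_v\omega^{D'-\ell(v)}E_v,\qquad
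H:=\sum_l2^l(a_{o_l}-g),
$$

and finally

$$q:=2M\omega^{D'+1},\qquad L:=q\|y\|^2+M\Pi-H.\tag{5}$$

### 3.2 Size of the construction

The quadratic terms in (5) cancel. Since $L_0^i$, $A^i_j$, $E_v$ and $H$ are balanced, so is $L$.

Each parity in Step 3 is computed by a subcircuit of size $O(r)$ and depth $O(1+\log r)$. As $kr\le S$, we have $S'=S^{O(1)}$ and $D'=O(D+\log S)$. This bounds $q$ and the number of inequalities.

The variables have coefficients $O(N)$ in $L_0^i$, coefficients $O(1)$ in $A^i_j$ and $E_v$, and coefficients $O(M)$ in $H$. This bounds the coefficients of $L$. The bound on differences of variables is imposed in Step 4.

Hence (c) holds. All numbers have polynomial encoding length, so the construction takes polynomial time.

### 3.3 Correctness of the construction

#### 3.3.1 Folding chains

The two inequalities in (1) have total slack

$$e_j:=d_j+\gamma_j-|d_{j-1}|\ge0.$$

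A solution of a chain is *tight* if all the $e_j$ are zero.

**Lemma 1.** *Consider a single chain.*

*(a) Every solution has $|d_j|\le2^{r-j}$ for $0\le j\le r$, and $-1\le d_{r+1}\le0$.*

*(b) Every integral solution has $L_0-d_0^2\ge\sum_je_j$. If it is tight, then $L_0=d_0^2$.*

*(c) Any integers $s_0,t_0$ with $|d_0|\le N$ extend to a unique tight solution, which is integral. With $m:=s_0+t_0$, it satisfies*

$$s_j+t_j=m\quad(0\le j\le r-1),\qquad s_r+t_r=m-1,\qquad s_{r+1}=\lfloor m/2\rfloor,\qquad t_{r+1}=\lceil m/2\rceil.$$

*(d) Suppose that a tight solution has $d_0=2z-(N-1)$ with $z\in\{0,\dots,N-1\}$. Then $d_0,\dots,d_{r-1}$ are nonzero, and the $j$th most significant of the $r$ digits of $z$ is $1$ exactly when an even number of $d_0,\dots,d_{j-1}$ are negative.*

*Proof.* (a) We have $|d_{j-1}|\le d_j+\gamma_j$. For $j=r+1$ this gives $0\le|d_r|\le d_{r+1}+1\le1$. The other bounds follow by downward induction.

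(b) Since $d_{r+1}\in\{-1,0\}$, we have $-d_{r+1}=d_{r+1}^2$. Telescoping gives

$$
L_0-d_0^2=\sum_{j=1}^{r+1}\big((d_j+\gamma_j)^2-d_{j-1}^2\big)=\sum_{j=1}^{r+1}e_j\big(e_j+2|d_{j-1}|\big).
$$

Both assertions follow, as the $e_j$ are nonnegative integers.

(c) Define the variables by equality in (1). Then $d_j=|d_{j-1}|-\gamma_j$. By induction $|d_j|\le2^{r-j}$ for $j\le r$, so $d_{r+1}\in\{-1,0\}$ and the point is feasible. The remaining formulas follow from $s_j+t_j=s_{j-1}+t_{j-1}-\alpha_j+\beta_j$.

(d) Let $\tau_j$ be $1$ if the $j$th digit of $z$ is $1$, and $-1$ otherwise. Put $\tau_0:=1$. Then $d_0=\sum_{l=1}^r\tau_l2^{r-l}$. A sum of this form has the sign of its leading term, so induction gives

$$d_j=\tau_j\sum_{l=j+1}^r\tau_l2^{r-l}\qquad(0\le j\le r).$$

For $j<r$ the sign of $d_j$ is therefore $\tau_j\tau_{j+1}$. Hence $\tau_j$ is the product of the signs of $d_0,\dots,d_{j-1}$. $\square$

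By Lemma 1(a) and (2), every integral solution of the whole system has $\|y\|_\infty\le N$ and $c-g\in\{0,1\}$.

#### 3.3.2 Reading the signs

**Claim 1.** *Every integral solution has $P\ge0$. Equality holds if and only if all chains are tight and (3) holds with equality.*

*Proof of claim.* We drop the superscript $i$. From (3) we get $u_j+\bar u_j\ge\max\{s_j,t_j\}+g$. Therefore

$$A_j\ge\max\{s_j,t_j\}-\alpha_{j+1}-s_{j+1}\ge-e_{j+1}.$$

By Lemma 1(b), $P$ is at least the sum of the $e_j$ over all chains. So $P\ge0$, and $P=0$ forces all chains to be tight.

Now assume that all chains are tight. By Lemma 1(c) and (2), for $j\le r-1$ we have

$$\min\{s_j,t_j\}\le\lfloor m/2\rfloor\le g\le\lceil m/2\rceil\le\max\{s_j,t_j\}.$$

Consequently

$$\max\{s_j,g\}+\max\{t_j,g\}=\max\{s_j,t_j\}+g=s_{j+1}+\alpha_{j+1}+g.$$

Thus $A_j$ is the total slack in (3), and $P$ is the sum of these slacks. $\diamond$

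#### 3.3.3 Gates

Consider integral values of the variables of Steps 1 and 2 that satisfy the constraints of those steps, with $P=0$ and $c-g=1$. By Claim 1, Lemma 1(c) and (2), every $m_i$ equals $2g+1$. Hence $y\in\Omega$.

Give the input $(i,j)$ of $\Gamma$ the value $1$ if $d^i_j>0$, and $0$ otherwise. By Lemma 1(d), the output of $\Gamma$ is then $\widehat F(y)$. Call a node $v$ *correct* if $a_v-g$ is the Boolean value of $v$ and $\bar a_v-g$ is its complement.

**Claim 2.** *In this situation, let $v$ be a node whose predecessors are all correct. Then the constraints of $v$ imply $E_v\ge0$. They have an integral solution with $E_v=0$, and $E_v=0$ implies that $v$ is correct.*

*Proof of claim.* After translating all variables we may assume $g=0$ and $c=1$.

Let $v=(i,j)$ be an input. If $d^i_j>0$, then $s^i_j+t^i_j=1$ gives $s^i_j\ge1$ and $t^i_j\le0$. So $u^i_j\ge1$ and $\bar u^i_j=0$. The constraints of $v$ reduce to $\bar a_v=0$ and $0\le a_v\le1$, and $E_v=1-a_v$. The assertions follow. The case $d^i_j<0$ is symmetric.

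Let $v=\operatorname{NOR}(v',v'')$, and put $\rho:=\max\{a_{v'},a_{v''}\}$. Checking $a_{v'}=0$ and $a_{v'}=1$ shows that $\max\{a_{v'},1-a_{v''}\}=1+a_{v'}-\rho$. So (4) reads

$$a_v\le1-\rho,\qquad\bar a_v\ge\rho,\qquad b_v\ge1+a_{v'}-\rho.$$

It follows that

$$E_v\ge\rho-(1-\rho)+2(1-\rho)-1=0.$$

Equality holds exactly when the three bounds are attained. These values lie in $\{0,1\}$, and they make $v$ correct. $\diamond$

#### 3.3.4 The two bounds

*Proof of Proposition 1(a).* Take an integral solution. By (5) we need to show that $M\Pi-H\ge-\widehat F(y)$. Since $0\le H<M$ and $\Pi$ is an integer, this holds whenever $\Pi>0$. Note also that $E_v\ge-2$ for every node, because $c-g\le1$ and, for a gate, $b_v\ge a_{v'}$.

If $P\ge1$, then $\Pi\ge\omega^{D'+1}-2S'\omega^{D'}>0$.

If $P=0$ and $c=g$, then all variables of Step 3 equal $g$. Hence $\Pi=H=0$, and the inequality holds because $\widehat F\ge0$.

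It remains to consider $P=0$ and $c-g=1$. If all $E_v$ vanish, then all nodes are correct, by Claim 2 and induction on $\ell(v)$. In this case $\Pi=0$ and $H=\widehat F(y)$. Otherwise, let $\ell$ be the least value of $\ell(v)$ with $E_v\ne0$. All nodes of smaller depth are correct. So the terms $E_v$ of depth $\ell$ are nonnegative, and one of them is at least $1$. Therefore

$$\Pi\ge\omega^{D'-\ell}-2S'\omega^{D'-\ell-1}>0.\qquad\square$$

*Proof of Proposition 1(b).* Extend the terminals to tight chains, and choose $g,c$ as follows.

- Under (A1), let $g:=\lfloor m_1/2\rfloor$ and $c:=g+1$.
- Under (A2), let $g:=c:=m_i/2$, where $m_i$ is the even number in (A2).

In both cases (2) holds by Lemma 1(c). Define $u^i_j,\bar u^i_j$ by equality in (3), so that $P=0$.

Under (A1), apply Claim 2 in order of depth to make every $E_v$ zero. Then $M\Pi-H=-\widehat F(y)$.

Under (A2), set all variables of Step 3 to $g$. This is feasible because $u^i_j,\bar u^i_j\ge g$. Then $M\Pi-H=0$, and $\widehat F(y)=0$ because $y_i$ is even.

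It remains to check the constraints of Step 4. For $j\le r-1$, the number $g$ lies between $s^i_j$ and $t^i_j$, which differ by at most $N$. So these variables, and also $u^i_j$ and $\bar u^i_j$, are within $N$ of $g$. By Lemma 1(a) and (c), all other variables are within $1$ of $g$. $\square$

## 4 Exact profiles

### 4.1 Proof of Theorem 1

We may assume $k\ge2$. For $k=1$, we regard $F$ as a function of two variables that ignores the second, and substitute $x_2=0$ in the resulting instance.

For $z\in\mathcal B$ define

$$y(z):=\big(z_1,\ z_2,\ 2z_3-(N-1),\ \dots,\ 2z_k-(N-1)\big).$$

Let $\Sigma$ consist of the four vectors

$$(-1,0),\quad(0,0),\quad(0,1),\quad(1,1),$$

each padded with $k-2$ zeros. For $z\in\mathcal B$ and $\sigma\in\Sigma$ we have $\|y(z)+\sigma\|_\infty\le N$. The four vectors represent the four parity classes of $\mathbb Z^2$, so each $z\in\mathcal B$ has exactly one $\sigma\in\Sigma$ with $y(z)+\sigma\in\Omega$.

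For $\sigma\in\Sigma$, define $F_\sigma:\mathcal B\to\mathbb Z_{\ge0}$ by

$$\widehat F_\sigma(y(z)+\sigma):=M-F(z)\qquad\text{whenever }z\in\mathcal B\text{ and }y(z)+\sigma\in\Omega,$$

and by $\widehat F_\sigma:=0$ at all other points. A circuit for $F_\sigma$ can be built in polynomial time from the one for $F$. By construction,

$$\sum_{\sigma\in\Sigma}\widehat F_\sigma(y(z)+\sigma)=M-F(z)\qquad(z\in\mathcal B).\tag{6}$$

Apply Proposition 1 to each $F_\sigma$. This gives four systems, on disjoint sets of variables, with functions $L_\sigma$ and integers $q_\sigma$. Introduce new variables $s^i,t^i$, and require the $i$th pair of terminals of system $\sigma$ to equal $(s^i+\sigma_i,\ t^i)$. These are again difference constraints. Finally, introduce the nonlinear variables $\tilde x=(x_1,\dots,x_k)$ and the constraints

$$s^i-t^i=y(\tilde x)_i\quad(1\le i\le k),\qquad0\le x_1,x_2\le N-1,\qquad t^1=0.$$

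The objective is

$$f:=M+\sum_{\sigma\in\Sigma}\big(L_\sigma-q_\sigma\|y(\tilde x)+\sigma\|^2\big).$$

This has the form required in (IQP), and the polyhedron is bounded by Proposition 1(c).

If the columns of $x_3,\dots,x_k$ are halved, the constraint matrix arises from that of a difference system by adding signed unit columns, signed unit rows, and negated copies of rows. These operations preserve total unimodularity [18]. Hence $\Delta\le2^{k-2}$.

At a feasible point, Proposition 1(a) gives $|2x_i-(N-1)|\le N$ for $i\ge3$, and so $\tilde x\in\mathcal B$. Together with (6), it also gives $f\ge F(\tilde x)$. By Proposition 1(b), the next claim shows that this bound is attained for every $\tilde x\in\mathcal B$.

**Claim 3.** *For every $z\in\mathcal B$ there are integers $s^i,t^i$, with $s^i-t^i=y(z)_i$ and $t^1=0$, for which the terminals of all four systems are aligned.*

*Proof of claim.* Write $m_i=s^i+t^i$. In system $\sigma$, the sums of the pairs of terminals are $m_i+\sigma_i$. Translating a pair changes $m_i$ in steps of two, so we can choose the first two pairs with $t^1=0$ and $m_1-m_2\in\{0,1\}$. Every $\sigma\in\Sigma$ has $\sigma_1-\sigma_2\in\{-1,0\}$. Therefore $m_1+\sigma_1$ and $m_2+\sigma_2$ differ by at most one.

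Let $\sigma^*$ be the vector with $y(z)+\sigma^*\in\Omega$. Then $m_1+\sigma_1^*$ and $m_2+\sigma_2^*$ are odd, so they have a common value $2\mu+1$. For $i\ge3$ the number $y(z)_i$ is odd, and we choose $m_i=2\mu+1$. System $\sigma^*$ now satisfies (A1).

For $\sigma\ne\sigma^*$, the sum $\sigma_1+\sigma_2$ differs from $\sigma_1^*+\sigma_2^*$ by $1$, $2$ or $3$. Up to order, the pair $(m_1+\sigma_1-2\mu,\ m_2+\sigma_2-2\mu)$ is therefore one of

$$(-1,0),\quad(0,0),\quad(0,1),\quad(1,2),\quad(2,2),\quad(2,3).$$

Condition (A2) holds with the even number $2\mu$ in the first three cases, and with $2\mu+2$ in the last three. $\diamond$

This proves Theorem 1. $\square$

### 4.2 Proof of Theorem 2

The obstruction is the integer decomposition property of Baum and Trotter [2]. We include the short argument for the case that we need.

Suppose that an instance with the stated profile exists, and let

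$$Q:=\{x\in\mathbb R^n:Wx\le w,\ \ 0\le x_1,x_2,x_3\le1,\ \ x_4=\dots=x_k=0\}.$$

At integral points of $Q$ we have $x_i^2=x_i$ for $i\le k$, so $f$ agrees there with an affine function $\lambda$. Each of the four even vertices of $\{0,1\}^3$ lifts to an integral point of $Q$ with $\lambda=0$. The average of these four points has $\lambda=0$ and $x_1=x_2=x_3=1/2$.

Twice this average lies in the polytope $\{x\in2Q:x_1=x_2=x_3=1\}$, which is integral because its matrix is TU. So this polytope contains an integral point $\bar x$ with $\lambda(\bar x/2)\le0$.

The polytope $Q\cap(\bar x-Q)$ also has a TU matrix and an integral right-hand side, and it contains $\bar x/2$. Let $x'$ be an integral point in it, and let $x'':=\bar x-x'$. Both points are feasible, and

$$f(x')+f(x'')=2\lambda(\bar x/2)\le0.$$

However, $x'$ and $x''$ project to opposite vertices of $\{0,1\}^3$. One of these is even and the other is odd, so $f(x')+f(x'')\ge1$. This is a contradiction. $\square$

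## 5 The network flow case

### 5.1 Proof of Theorem 3

We use the standard duality between potentials and flows [17]. Given a difference system and a balanced function $L$, form a network with one node for each variable. Each inequality $p-p'\le\theta$ gives an uncapacitated arc from $p$ to $p'$ of cost $\theta$. The supply at $p$ is the negative of the coefficient of $p$ in $L$.

Suppose that, in addition, $\xi_i\in\mathbb R$ units of flow enter at $s^i$ and leave at $t^i$. By linear programming duality and total unimodularity, the minimum cost of a flow equals

$$\max\{\xi^\top y-L:\ \text{integral solutions of the system}\}\tag{7}$$

plus the constant term of $L$, provided that the maximum is finite. We use this fact twice. Let $q$ be as in Proposition 1, put $K:=2q$, and write $\xi=K\zeta$.

*The main network.* Let $T(\zeta)$ be the value (7) for the system and the function $L$ of Proposition 1.

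**Claim 4.** *For $y\in\Omega$ and $\zeta\in\mathbb R^k$ we have*

$$T(\zeta)\ge q\|\zeta\|^2-q\|\zeta-y\|^2+\widehat F(y),$$

*with equality if $\zeta=y$.*

*Proof of claim.* The values $s^i=(1+y_i)/2$ and $t^i=(1-y_i)/2$ satisfy (A1), so the inequality follows from Proposition 1(b).

Let $\zeta=y$. By Proposition 1(a), an integral solution whose terminal differences are $y'$ has value in (7) at most

$$q\|y\|^2-q\|y-y'\|^2+\widehat F(y').$$

Since $0\le\widehat F<M\le q$, this expression is largest at $y'=y$. $\diamond$

*The rounding networks.* Let $T_0(\zeta_i)$ be the value (7) for a single chain, with terminals $s_0,t_0$ and the function $2qL_0$. By Lemma 1, for $|\zeta_i|\le N-1$ we have

$$
2T_0(\zeta_i)=2\max_{d\in\mathbb Z,\ |d|\le N}\big(2q\zeta_id-2qd^2\big)=q\zeta_i^2-q\operatorname{dist}(\zeta_i,2\mathbb Z)^2.
$$

Let $\|\zeta\|_\infty\le N-1$, let $y\in\Omega$ be closest to $\zeta$, and put $\delta_i:=|\zeta_i-y_i|\in[0,1]$. Then $\operatorname{dist}(\zeta_i,2\mathbb Z)=1-\delta_i$. Since $\delta_i^2+(1-\delta_i)^2\le1$, Claim 4 yields

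$$T(\zeta)+2\sum_{i=1}^kT_0(\zeta_i)\ \ge\ K\|\zeta\|^2+\widehat F(y)-qk,\tag{8}$$

with equality if $\zeta=y$.

*Assembling the network.* Take the main network with its costs multiplied by $K$, and $k$ rounding networks with their costs multiplied by $2K$. Identify the node $t^i$ of the main network with the node $s_0$ of the $i$th rounding network, adding their supplies. Then add an arc from the node $t_0$ of that rounding network to $s^i$. This arc carries a flow $\xi_i\in[-K(N-1),K(N-1)]$ at cost $-\xi_i^2$.

The supplies of each of the $k+1$ networks sum to zero. Hence, for fixed $\xi$, a flow in the assembled network is the same as a collection of independent flows in these networks, with $\xi_i$ units passing between each $i$th pair of terminals. After adjusting the constant term of the objective, the minimum cost for fixed $\xi$ is

$$K\Big(T(\zeta)+2\sum_{i=1}^kT_0(\zeta_i)+qk\Big)-K^2\|\zeta\|^2.$$

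By (8) this is at least $K\widehat F(y)$, with equality if $\zeta=y$. In the latter case $\xi$ is integral, so an integral optimal flow exists.

Now substitute $x_i:=\xi_i+K(N-1)$. The $i$th nonlinear arc gets the bounds $0\le x_i\le2K(N-1)$, and the supplies at its ends change by integers. Since $\zeta_i=2\cdot x_i/(2K)-(N-1)$, properties 1 and 2 follow.

*Capacities and range.* For fixed $\xi$, each of the $k+1$ networks has a basic optimal flow, which is integral if $\xi$ is. In such a flow no arc carries more than the total supply, including $\xi$. By Proposition 1(c), this total is at most $NKS^{O(1)}$ for every admissible $\xi$. We impose this bound as the capacity of all linear arcs, which changes none of the minima above.

There are $S^{O(1)}$ linear arcs, and each has cost at most $2KN$ in absolute value. The nonlinear arcs contribute at most $kK^2N^2$ to the range of the objective. Hence $f_{\max}-f_{\min}\le N^2K^2S^{O(1)}$. The bound on $K$ is given by Proposition 1(c). This proves property 3, and with it Theorem 3. $\square$

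### 5.2 Proof of Corollary 3

Take a CNF formula with $\nu$ variables and fixed clause width, and let $r:=\lceil\nu/k\rceil$. Read the first $\nu$ digits of $z\in\mathcal B$ as a truth assignment. Let $F(z)$ be $0$ if this assignment satisfies the formula, and $1$ otherwise.

In the network of Theorem 3, the optimal cost is $0$ if the formula is satisfiable and $K$ otherwise. This holds for integral and for continuous flows, and it proves NP-hardness.

The function $F$ has a circuit with $S=\nu^{O(1)}$, $D=O(\log\nu)$ and $M=2$. Thus $K=2^{O(\log^2\nu)}$, and the proof of Theorem 3 provides an integer

$$R=2^{2\nu/k+O(\log^2\nu)}$$

with $f_{\max}-f_{\min}\le R$. Put $\epsilon:=1/(2R)$. An $\epsilon$-approximate solution costs at most $1/2$ if the formula is satisfiable, and at least $K\ge1$ otherwise. An approximation algorithm as in the statement would therefore decide satisfiability in time $2^{(1-2\delta/k)\nu+o(\nu)}$.

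Similarly, $U=2K(N-1)=2^{\nu/k+o(\nu)}$. An exact algorithm as in the statement would decide satisfiability in time $2^{(1-\delta/k)\nu+o(\nu)}$.

In both cases the saving in the exponent does not depend on the clause width, which contradicts SETH. $\square$
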